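\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\M}{\mathcal M}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Risk}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{Which constraints can flow matching penalise without bias?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
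Physics-informed flow matching adds a constraint penalty to the training loss. For nonlinear constraints, the usual penalties do not vanish at the true velocity field, so constraint satisfaction is traded against distributional accuracy. We determine when this trade-off can be avoided. Consider penalties that vanish at the true field of every admissible target and react to violations at the same order as the flow matching loss. Under a mild continuity condition, such a penalty exists if and only if the constraint set is the zero set of an entire function growing at most like $e^{c|z|^2}$. It can then be estimated without solving the flow and without differentiating the network. For quadratic constraints, two additional evaluations suffice. In contrast, among connected algebraic manifolds, squaring a residual computed from finitely many evaluations works only for affine subspaces and round spheres. This covers every unrolled solver. Finally, we prove a Wasserstein oracle inequality that only improves as the penalty weight grows. In a model with constraints of degree $q$ in dimension $2d$, penalised flow matching learns from order $d\log d$ observations, whereas every estimator that is not given the constraint needs order $d^q$.
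\end{abstract}

\section{Introduction}\label{sec:intro}

Simulation data often satisfy known equations exactly. Physics-informed diffusion models and flow matching use this knowledge by penalising the residual of a predicted clean sample \citep{bastek2025,baldan2026}. The hope is that the equations can replace some of the expensive training data.

\citet{kgl2026} began the statistical study of such penalties. For affine constraints and an affine class of velocity fields, they show that a penalty helps precisely when it removes more variance than it adds squared bias. In their model, this bias is due to the restricted class. Nonlinear constraints add a second bias, which remains when the class contains the true field and infinitely many observations are available. The network predicts a conditional mean, and a mean of admissible points is usually not admissible. The true field is therefore itself penalised. This effect is known as the Jensen gap \citep{chung2023,zhang2026}, and the resulting conflict between physics and distribution has been described as inherent \citep{baldan2026}. We ask: \emph{for which constraints is the conflict unavoidable, and what is gained statistically when it is removed?}

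\paragraph{Problem formulation.}
Let $\B$ be the closed unit ball of $\R^D$ and let $\M\subseteq\B$ be a known, nonempty, compact constraint set. We observe i.i.d.\ samples $Y_1,\dots,Y_n$ from an unknown law $\nu$ on $\M$. Velocity fields are parametrised by denoisers $m$ from a class $\mathcal V$, and we study
\begin{equation}\label{eq:estimator}
\widehat m_{n,\lambda}\in\argmin_{m\in\mathcal V}\{F_n(m)+\lambda J_n(m)\},
\qquad
\Risk_n(\lambda)\coloneqq\E\big[W_2^2(P^{\widehat m_{n,\lambda}},\nu)\big].
\end{equation}
Here $F_n$ is the flow matching loss, $J_n$ is a penalty and $P^m$ is the generated distribution. We call a penalty \emph{bias-free} if it vanishes at the true field of every law on $\M$. We call it \emph{active} if moving a mass $\eps$ off $\M$ costs at least a constant times $\eps^2$, which is the order of the change in the flow matching loss. Section~\ref{sec:setting} makes both notions precise.

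\paragraph{Our contributions.}
\begin{enumerate}
\item \textbf{Characterisation of all constraint sets.} A bias-free and active penalty exists if and only if $\M$ is the zero set of an entire function of growth at most $e^{c|z|^2}$ (Theorem~\ref{thm:main}). Necessity holds for every penalty satisfying a weak Lipschitz condition, whatever its computational cost. Sufficiency is constructive, and the penalty needs neither the flow nor derivatives of the network (Proposition~\ref{prop:residuals}).
\item \textbf{Limits of unrolling.} Let $\M$ be a connected algebraic manifold. Squared residuals computed from finitely many evaluations of the network can be bias-free and active only for affine subspaces and round spheres. With $k\ge1$ derivatives, they can be so exactly for sets defined in degree $k+1$ (Theorem~\ref{thm:finite}).
\item \textbf{A gain over every method that is not given the constraint.} For well-specified classes, $\Risk_n(\lambda)$ is controlled by the entropy of the nearly admissible part of the model, with no term that grows in $\lambda$ (Theorem~\ref{thm:oracle}). This can lower the sample complexity from $d^q$, and even from $2^{d-1}$, to $d\log d$ (Theorem~\ref{thm:separation}). It confirms the small-sample benefit anticipated by \citet[Section~6]{kgl2026}.
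\end{enumerate}

\paragraph{Related literature.}
Existing remedies for the Jensen gap reduce it or change the training procedure. \citet{baldan2026} unroll several solver steps, \citet{zeng2026} adapt the scale of the residual, and \citet{zhang2026} impose the constraint in a separate distillation stage. \citet{bien2026} linearise the residual at the clean sample and note that this can still shift the optimal denoiser. We are not aware of an earlier simulation-free penalty that is exact for general nonlinear constraints, or of a characterisation of the constraints that allow one.

Our construction rests on known identities. Derivatives of the optimal denoiser give the posterior cumulants \citep{efron2011,manor2024}, and its line integrals give the posterior cumulant generating function, which \citet{yesiltepe2026} use for distillation. \citet{lai2023} penalise a differential equation that holds for all score functions, whereas our equations encode $\M$. The Monte Carlo devices are the Poisson estimator \citep{beskos2006}, random finite differences \citep{ramani2008} and double sampling \citep{baird1995}. The negative results adapt the tangent space argument for mixture models \citep{bickel1993}.

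Statistical guarantees without a penalty include \citet{kunkel2025} and \citet{chakraborty2026}. For smooth manifolds of fixed dimension, \citet{divol2022} shows that not knowing the manifold leaves the Wasserstein minimax rate unchanged. Our separation concerns high dimension. In regression, gains from differential constraints were obtained by \citet{doumeche2024}.

\paragraph{Outline.}
Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:main} contains the characterisation and the new penalties, Section~\ref{sec:finite} treats finitely many evaluations, and Section~\ref{sec:stat} gives the risk bounds. Appendix~\ref{app} contains all proofs.

\paragraph{Notation.}
We write $|\cdot|$ for Euclidean norms and $\Pc(S)$ for the probability measures on $S$. The vectors $Z$ and $\zeta$ are independent and standard normal in $\R^D$. For a power series $f(z)=\sum_\alpha c_\alpha z^\alpha$ with coefficients $c_\alpha\in\R^\ell$ and for $b>0$, the Fock norm \citep{bargmann1961} is
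\begin{equation}\label{eq:fock}
\|f\|_b^2\coloneqq\sum_\alpha \alpha!\,b^{-|\alpha|}|c_\alpha|^2
=\Big(\frac b\pi\Big)^D\int_{\mathbb C^D}|f(z)|^2e^{-b|z|^2}\dd z .
\end{equation}
The scalar series with finite norm form a real Hilbert space $\mathcal F_b$. By Cauchy--Schwarz, $|f(z)|\le\|f\|_be^{b|z|^2/2}$. Hence $\|f\|_b<\infty$ for some $b$ if and only if $f$ is entire and
\begin{equation}\label{eq:growth}
|f(z)|\le Ce^{c|z|^2}\quad\text{on }\mathbb C^D\text{ for some }c,C>0 .
\end{equation}

\section{Bias-free penalties for flow matching}\label{sec:setting}

\paragraph{Flow matching in terms of denoisers.}
Fix $\sigma=\sigma_{\min}\in(0,1)$. As in \citet{lipman2023}, let $\sigma_t=1-(1-\sigma)t$ and $X_t=tY+\sigma_tZ$. A \emph{denoiser} is a measurable map $m\colon(0,1]\times\R^D\to\B$. It defines the velocity field $u_t(x)=(\sigma_t'x+m_t(x))/\sigma_t$, and $P^m$ is the law at time $1$ of the flow of $u$ started from $Z$. Since $u_t(X_t)-(Y+\sigma_t'Z)=(m_t(X_t)-Y)/\sigma_t$, the empirical flow matching loss is
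\[
F_n(m)\coloneqq\frac1n\sum_{i=1}^n\int_0^1\E_Z\big|m_t(tY_i+\sigma_tZ)-Y_i\big|^2\,\frac{\dd\eta(t)}{\sigma_t^2}.
\]
The time distribution $\eta$ has an almost everywhere positive density. Put
\[
\tau_t\coloneqq\frac{\sigma_t^2}{t},\qquad
\beta_t\coloneqq\frac{t^2}{\sigma_t^2}\in(0,\sigma^{-2}],\qquad
L_t^\rho(\xi)\coloneqq\int e^{\xi\cdot y-\beta_t|y|^2/2}\dd\rho(y).
\]
If $Y\sim\rho\in\Pc(\B)$, then the law of $Y$ given $X_t=x$ has a $\rho$-density proportional to the integrand of $L^\rho_t(\xi)$ at $\xi=x/\tau_t$. The true field of $\rho$ thus corresponds to the \emph{Bayes denoiser}
\begin{equation}\label{eq:bayes}
m_t^\rho(x)\coloneqq\E_\rho[Y\mid X_t=x]=(\nabla\log L_t^\rho)(x/\tau_t),
\end{equation}
which generates $P^{m^\rho}=\rho*\mathcal N(0,\sigma^2I_D)$. Up to an additive constant, $\E F_n(m)$ equals
\[
F(m)\coloneqq\int_0^1\E|m_t(X_t)-m_t^\nu(X_t)|^2\,\frac{\dd\eta(t)}{\sigma_t^2},\qquad Y\sim\nu .
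\]

\paragraph{Requirements on a penalty.}
A \emph{penalty} is any map $J$ from denoisers to $[0,\infty]$. It may depend on the observations, which are held fixed in the next definition. For $k\in\mathbb N_0$ and $\delta>0$, let
\[
\|m\|_{k,\delta}\coloneqq\max_{|\alpha|\le k}\ \sup_{t\in(0,1],\,\xi\in\R^D}e^{-\delta|\xi|^2}\big|\partial_\xi^\alpha\,[m_t(\tau_t\xi)]\big| .
\]

\begin{definition}\label{def:penalty}
A penalty $J$ is
\begin{itemize}
\item \emph{bias-free} if $J(m^\rho)=0$ for all $\rho\in\Pc(\M)$;
\item \emph{active} if, for all $\nu\in\Pc(\M)$ and $y\in\B\setminus\M$, the laws $\nu_\eps\coloneqq(1-\eps)\nu+\eps\delta_y$ satisfy $\liminf_{\eps\downarrow0}\eps^{-2}J(m^{\nu_\eps})>0$;
\item \emph{stable} if there are $k,\delta,C$ such that $|J(m^\rho)^{1/2}-J(m^{\rho'})^{1/2}|\le C\|m^\rho-m^{\rho'}\|_{k,\delta}$ for all $\rho,\rho'\in\Pc(\B)$.
\end{itemize}
\end{definition}

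If $J$ is bias-free, then $m^\nu$ minimises $F+\lambda J$ for every $\lambda$. Conversely, if $m^\nu$ minimises $F+\lambda J$ for every $\lambda$ over a class that contains a zero of $J$, then $J(m^\nu)=0$.

Activity is the property behind variance reduction. Since $F(m^{\nu_\eps})$ is of order $\eps^2$, a penalty with $J(m^{\nu_\eps})=o(\eps^2)$ adds no curvature to the objective in this direction, whatever fixed weight it is given. In the affine model of \citet[Section~4.1]{kgl2026}, these are the directions with $d_j=0$, in which the estimator does not change.

Stability is a weak condition. Bayes denoisers are bounded and $\sigma^{-2}$-Lipschitz. By Gr\"onwall's inequality, the end-point penalty of \citet{kgl2026} and its Euler approximations are therefore stable for every polynomial residual.

\section{Constraint sets that admit a bias-free penalty}\label{sec:main}

\begin{theorem}\label{thm:main}
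For a nonempty compact set $\M\subseteq\B$, the following are equivalent.
\begin{enumerate}
\item[(i)] There is a stable, bias-free and active penalty.
\item[(ii)] $\M=\{y\in\B:R(y)=0\}$ for an entire map $R$ with real coefficients that satisfies \eqref{eq:growth}.
\item[(iii)] There is a stable, bias-free and active penalty with an unbiased Monte Carlo estimator of finite variance that only evaluates $m$ at one time $t\sim\eta$. The evaluation points do not depend on $m$, and their expected number is finite.
\end{enumerate}
If (ii) fails, then for every stable bias-free penalty $J$ there is a point $y\in\B\setminus\M$ such that $J(m^{\nu_\eps})=o(\eps^2)$ for all $\nu$ with support $\M$.
\end{theorem}

Condition (ii) holds for all residuals formed by sums and products of coordinates and of exponentials, sines and cosines of linear forms. This includes standard finite difference discretisations of the Burgers, Navier--Stokes, Allen--Cahn and sine-Gordon equations, and of Darcy flow in terms of the permeability or its logarithm. By the identity theorem, it fails for proper subsets of $\B$ with interior points, and hence for typical inequality constraints. It also fails for the graph of the absolute value.

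\paragraph{Construction.}
The standard penalty is built on $R(\E[Y\mid X_t])$. The quantity that vanishes for admissible targets is $\E[R(Y)\mid X_t]$. We express this quantity, or a reweighted version of it, through the denoiser alone. This gives a residual $r^m_t(x)$ and the penalty
\begin{equation}\label{eq:Jn}
J_n(m)\coloneqq\frac1n\sum_{i=1}^n\int_0^1\E_Z\big|r_t^m(tY_i+\sigma_tZ)\big|^2\dd\eta(t).
\end{equation}
Write $R(z)=\sum_\alpha c_\alpha z^\alpha$ and let $\mathrm{He}_\alpha$ be the probabilists' Hermite polynomials. For $s>0$, set
\[
H_s\coloneqq\sum_\alpha c_\alpha s^{-|\alpha|/2}\,\mathrm{He}_\alpha .
\]

\begin{proposition}\label{prop:residuals}
Let $\M=\{y\in\B:R(y)=0\}$. Each of the following residuals makes \eqref{eq:Jn} stable, bias-free and active.
\begin{enumerate}
\item[(a)] Let $\|R\|_b<\infty$, $s=3b$ and $a=\sqrt s\,\zeta$. Given $\zeta$, draw $K\sim\operatorname{Poisson}(|a|)$ and independent uniform variables $U_1,\dots,U_K$ on $[0,1]$. Set $r^m_t(x)\coloneqq\E[\widehat r\,]$, where
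\[
\widehat r\coloneqq H_s(\zeta)\prod_{j=1}^K\Big(1+\frac{a}{|a|}\cdot m_t(x+U_j\tau_ta)\Big).
\]
Then $r_t^{m^\rho}(x)=\E_\rho[R(Y)e^{s|Y|^2/2}\mid X_t=x]$.
\item[(b)] Let $R$ be a polynomial. For smooth $m$, let $\mathsf D_if\coloneqq m_{t,i}f+\tau_t\partial_if$ and set
\[
r_t^m\coloneqq\sum_\alpha c_\alpha\,\mathsf D_1^{\alpha_1}\cdots\mathsf D_D^{\alpha_D}1 .
\]
Then $r_t^{m^\rho}(x)=\E_\rho[R(Y)\mid X_t=x]$.
\item[(c)] Let $R(y)=Q(y,y)+Ay+f$ with $Q$ symmetric and bilinear. Fix any $h>0$ and let $x'=x+h\tau_t\zeta$. Set $r^m_t(x)\coloneqq\E[\widehat r\,]$, where
\[
\widehat r\coloneqq R(m_t(x'))+h^{-1}Q\big(\zeta,\,m_t(x')-m_t(x)\big).
\]
Then $r_t^{m^\rho}(x)$ is the average over $\zeta$ of $\E_\rho[R(Y)\mid X_t=x']$.
\end{enumerate}
In (a) and (c), the inner product $\widehat r\cdot\widehat r\,'$ of two independent copies is an unbiased estimator of $|r_t^m(x)|^2$, with variance bounded uniformly in $m$, $t$ and $x$.
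\end{proposition}

In (a), the expected number of evaluations is at most $2\sqrt{sD}$. In (c), the value $m_t(x)$ is already needed for the flow matching loss, so the penalty costs two additional forward passes. Although (c) looks like a finite difference, it is exact for every step size $h$.

For an arbitrary class, such as a class of neural networks, the only bias left is due to approximation.

\begin{corollary}\label{cor:classes}
Let $J=\E J_n$ with residual (a) or (c), and let $\mathcal V$ be any class of denoisers. There are $\delta,C>0$, independent of $\nu\in\Pc(\M)$, $\mathcal V$ and $\lambda$, such that every minimiser $m_\lambda$ of $F+\lambda J$ over $\mathcal V$ satisfies
\[
F(m_\lambda)\le C(1+\lambda)\inf_{m\in\mathcal V}\|m-m^\nu\|_{0,\delta}^2 .
\]
\end{corollary}

Activity only refers to Bayes denoisers. If the constraints include a conserved quadratic energy, then the residual also identifies the admissible fields among all gradient fields.

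\begin{proposition}\label{prop:rigid}
Let $R$ be a polynomial map with one component equal to $|y|^2-\varrho^2$, where $0<\varrho\le1$. Fix $t$ and let $m_t=\nabla\varphi$ for an arbitrary smooth function $\varphi$. Then residual (b) vanishes identically if and only if $m_t=m_t^\rho$ for some $\rho\in\Pc(\M)$.
\end{proposition}

\section{Penalties based on finitely many evaluations}\label{sec:finite}

The estimator $\widehat r\cdot\widehat r\,'$ can be negative. The usual practice is instead to compute one residual per training sample and to square it. We now show that this form is itself the obstacle.

\begin{definition}\label{def:samplewise}
A \emph{sample-wise penalty of order $k$} has the form $J(m)=\E|\mathsf r(\omega;m)|^2$. The random element $\omega$ collects the training time, the training state and any further randomness. It determines a number $K<\infty$ and times $t_1,\dots,t_K\in(0,1]$. For $j=1,\dots,K$, one observes
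\[
o_j=\big(\partial^\alpha m_{t_j}(x_j)\big)_{|\alpha|\le k}.
\]
Given $\omega$, the point $x_j$ is a locally Lipschitz function of $o_1,\dots,o_{j-1}$, and $\mathsf r$ is a locally Lipschitz function of $o_1,\dots,o_K$. Moreover, there are $\delta>0$ and $\Lambda(\omega)$ with $\E\Lambda^2<\infty$ such that
\[
|\mathsf r(\omega;m^\rho)-\mathsf r(\omega;m^{\rho'})|\le\Lambda(\omega)\|m^\rho-m^{\rho'}\|_{k,\delta},\qquad\rho,\rho'\in\Pc(\B).
\]
\end{definition}

Order $0$ includes the squared polynomial residual of the predicted mean, and that of the end point of any explicit Runge--Kutta scheme with a fixed number of steps. Let $\mathcal Q_k$ be the linear span of $|z|^2$ and the polynomials of degree at most $k+1$.

\begin{theorem}\label{thm:finite}
Let $V\subseteq\R^D$ be a real algebraic set that is a connected analytic submanifold and meets the interior of $\B$. Let $\M=V\cap\B$. A bias-free and active sample-wise penalty of order $k$ exists if and only if $\M$ is the set of common zeros in $\B$ of some elements of $\mathcal Q_k$.

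For $k\ge1$, this means that $\M$ is defined by polynomials of degree at most $k+1$. For $k=0$, it means that $V$ is an affine subspace or a round sphere in an affine subspace.
\end{theorem}

Already for a parabola, or an ellipse with unequal axes, no choice of solver, step number or time weighting gives an unrolled penalty that is both bias-free and active. Residual (b) uses the smallest possible number of derivatives, except in the case of spheres. For these, two evaluations at different noise levels can replace the first derivative; see \eqref{eq:sphere}.

\section{Statistical gain from bias-free penalties}\label{sec:stat}

A bias-free penalty can be given a very large weight. To use this, we first show that $J_n$ controls the residual of the underlying distribution. Throughout this section, $J_n$ is built from residual (a) or (b), and
\[
\gamma\coloneqq\int_0^1e^{-7\beta_t}\,\|R\|_{\beta_t/3}^{-2}\dd\eta(t).
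\]
We have $\gamma>0$ if $R\neq0$ is a polynomial, and more generally if $0<\|R\|_b<\infty$ for some $b<1/(3\sigma^2)$.

\begin{proposition}\label{prop:certificate}
For all observations in $\B$ and all $\rho\in\Pc(\B)$,
\[
J_n(m^\rho)\ge\gamma\Big(\int|R|^2\dd\rho\Big)^2 .
\]
\end{proposition}

The bound holds even for $n=1$, and the dimension enters only through the norm of $R$.

Now let $\mathcal S\subseteq\Pc(\B)$ be an arbitrary model, chosen without reference to $R$, and let $\mathcal V=\{m^\rho:\rho\in\mathcal S\}$. We use the likelihood weighting $\dd\eta(t)\propto(t/\sigma_t)\dd t$ \citep{song2021}. Let $p_\rho$ be the density of $\rho*\mathcal N(0,\sigma^2I_D)$ and set
\[
\mathsf d(\rho,\rho')\coloneqq\sup_{y\in\B}\E_Z\Big|\log\frac{p_\rho}{p_{\rho'}}(y+\sigma Z)\Big| .
\]
Let $N_n(\epsilon)$ be the smallest number of $\mathsf d$-balls of radius $1/n$, centred in $\Pc(\B)$, that cover $\{\rho\in\mathcal S:\int|R|^2\dd\rho\le\epsilon\}$.

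\begin{theorem}\label{thm:oracle}
Let $\nu\in\mathcal S\cap\Pc(\M)$ and $\gamma>0$. For every $\lambda>0$, every measurable minimiser \eqref{eq:estimator} satisfies
\[
\Risk_n(\lambda)\le3\sigma^2D+16\sqrt{\frac{1+\log N_n(\epsilon_\lambda)}{n}},
\qquad
\epsilon_\lambda\coloneqq\frac{2}{\sigma\sqrt{\gamma\lambda}} .
\]
\end{theorem}

The right-hand side is non-increasing in $\lambda$. The data only have to distinguish between those members of the model that nearly satisfy the constraint.

\paragraph{Separation from all other estimators.}
We apply the theorem to pairs of a random input and a polynomial response. Let $D=2d$, $1\le q\le d$ and $\mathcal C=\{\pm1/(2\sqrt d)\}^d$. For $S\subseteq\{1,\dots,d\}$, put $\chi_S(a)=\prod_{i\in S}(2\sqrt d\,a_i)$, and let $M_q\coloneqq\sum_{j\le q}\binom dj$. Define
\[
\mathcal G_q\coloneqq\Big\{G=\sum_{|S|\le q}g_S\chi_S:\ g_S\in\R^d,\ \max_{\mathcal C}|G|^2\le\tfrac34\Big\}.
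\]
For $\theta\in[-1,1]^d$, let $\pi_\theta$ be the product measure on $\mathcal C$ with weights proportional to $\exp(\sum_i\theta_i\chi_{\{i\}})$. Let $\rho_{\theta,G}\in\Pc(\B)$ be the law of $(A,G(A))$ for $A\sim\pi_\theta$. The model $\mathcal S$ consists of all $\rho_{\theta,G}$ with $G\in\mathcal G_q$. The target is $\nu=\rho_{\theta^*,G^*}$, and the known residual is $R(a,w)=w-G^*(a)$.

\begin{theorem}\label{thm:separation}
There are universal constants $c_0,C>0$ with the following properties.
\begin{enumerate}
\item[(i)] Take $\sigma^2=1/(4nd)$ and residual (b). For all $\theta^*$, $G^*\in\mathcal G_q$, $n\ge1$ and $\lambda\ge(2nd)^{Cq}$,
\[
\Risk_n(\lambda)\le25\sqrt{\frac{d\log(4nd)}{n}} .
\]
\item[(ii)] Let $n\le M_q/2$, and let $\widehat P$ be any, possibly randomised, estimator based on $Y_1,\dots,Y_n$ alone. Then
\[
\sup_{G^*\in\mathcal G_q}\E\,W_2^2(\widehat P,\rho_{0,G^*})\ge c_0 .
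\]
\end{enumerate}
\end{theorem}

Part (ii) covers unpenalised flow matching with any class, noise schedule and sampler. For $d\log d\ll n\le M_q/2$, there are thus targets for which $\Risk_n(0)\ge c_0$, while $\Risk_n(\lambda)$ is small for all large $\lambda$ with the same class and the same observations. The gap is $d\log d$ against $d^2$ for quadratic constraints, and $d\log d$ against $2^{d-1}$ for $q=d$. For fixed $q$, a polynomial penalty weight suffices.

\section{Discussion and limitations}\label{sec:discussion}

Whether physics and distribution have to conflict depends on the constraint set and on the form of the penalty. For the entire residuals of Theorem~\ref{thm:main}, the conflict comes from squaring a finitely computed residual sample by sample, and it can be removed exactly. For all other constraint sets, every stable penalty is biased for some target or misses some violation to leading order. The results have the following limits.
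\begin{itemize}
\item We work in finite dimension, with Gaussian reference noise, bounded data and $\sigma_{\min}>0$.
\item Theorems~\ref{thm:oracle} and~\ref{thm:separation} assume exact minimisation over a well-specified class of Bayes denoisers, and the model in Theorem~\ref{thm:separation} was designed to exhibit the gap. For general networks, we only prove Corollary~\ref{cor:classes} and Proposition~\ref{prop:rigid}. We do not claim that the exponent of $n$ in Theorem~\ref{thm:oracle} is optimal.
\item Our variance bound for estimator (a) grows exponentially in $\sqrt{sD}$. Residuals (b) and (c) are the natural candidates for computation. We have not tested them numerically.
\item A bias-free penalty also vanishes at the Bayes denoiser of the empirical measure. It cannot prevent memorisation in a class that contains this denoiser.
\item Biased penalties can still be useful. For example, they can remove part of the terminal noise $\sigma Z$, as in \citet[Section~5]{kgl2026}. Our negative results do not exclude such gains.
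\end{itemize}

\appendix
\section{Proofs}\label{app}

\paragraph{Notation.}
For a finite signed measure $\kappa$ on $\B$, let $\|\kappa\|_{b,*}\coloneqq\sup\{|\int f\dd\kappa|:f\in\mathcal F_b,\ \|f\|_b\le1\}$. Then $\|\kappa\|_{b,*}\le e^{b/2}|\kappa|(\B)$. We write $\xi=x/\tau_t$. At a training state $x=tY_i+\sigma_tZ$, we have $\xi=\beta_tY_i+\sqrt{\beta_t}Z$. Hence $\E_Ze^{\delta|\xi|^2}$ is bounded uniformly in $t$ and $Y_i$ for small $\delta$.

We use two facts about $H_s$. The generating function of the Hermite polynomials gives
\begin{equation}\label{eq:hermite}
\E\big[H_s(\zeta)\,e^{\sqrt s\,\zeta\cdot y-s|y|^2/2}\big]=R(y).
\end{equation}
Moreover, $\|H_s\|_{L^2}=\|R\|_s$. The operator $T\colon\mathrm{He}_\alpha\mapsto3^{-|\alpha|/2}\mathrm{He}_\alpha$ is a Markov operator and a contraction from Gaussian $L^2$ to $L^4$ \citep{nelson1973}. Since $|H_s|=|TH_{s/3}|\le T|H_{s/3}|$,
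\begin{equation}\label{eq:hyper}
\|H_s\|_{L^4}\le\|R\|_{s/3}.
\end{equation}

\subsection{Proofs of Section~\ref{sec:main}}

\begin{lemma}\label{lem:smooth}
For all $k$ and $\delta$, there are $b$ and $C$ such that $\|m^\rho-m^{\rho'}\|_{k,\delta}\le C\|\rho-\rho'\|_{b,*}$ for all $\rho,\rho'\in\Pc(\B)$.
\end{lemma}

\begin{proof}
Let $e(z)=\exp(\xi\cdot z-\beta_t\,z\cdot z/2)$. On $\mathbb C^D$,
\[
|e(z)|\le\exp\Big(\frac\delta2|\xi|^2+\frac12(\delta^{-1}+\sigma^{-2})|z|^2\Big).
\]
Take $b>\delta^{-1}+\sigma^{-2}$. By \eqref{eq:fock}, $\|z^\alpha e\|_b\le Ce^{\delta|\xi|^2/2}$ for $|\alpha|\le k+1$. The posterior moments $\int z^\alpha e\dd\rho/\int e\dd\rho$ lie in $[-1,1]$, and their denominator is at least $\exp(-|\xi|-\sigma^{-2}/2)$. The moments under $\rho$ and $\rho'$ therefore differ by at most
\[
Ce^{\delta|\xi|^2/2+|\xi|}\|\rho-\rho'\|_{b,*}\le C'e^{\delta|\xi|^2}\|\rho-\rho'\|_{b,*}.
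\]
By \eqref{eq:bayes}, the $\xi$-derivatives of $m^\rho$ up to order $k$ are posterior cumulants of order at most $k+1$. These are fixed polynomials in the moments.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:residuals}]
\emph{The identities.} For (a), the generating function of the Poisson distribution gives
\begin{equation}\label{eq:line}
r_t^m(x)=\E\Big[H_s(\zeta)\exp\int_0^1a\cdot m_t(x+\vartheta\tau_ta)\dd\vartheta\Big].
\end{equation}
If $m=m^\rho$, then by \eqref{eq:bayes} the exponential equals
\[
L_t^\rho(\xi+a)/L_t^\rho(\xi)=\E_\rho[e^{a\cdot Y}\mid X_t=x].
\]
Fubini's theorem and \eqref{eq:hermite} give the claimed identity.

For (b), suppose that $m_t(\tau_t\xi)=\nabla\log L(\xi)$ for a smooth $L>0$. In the variable $\xi$, we have $\mathsf D_if=L^{-1}\partial_{\xi_i}(Lf)$. Hence
\begin{equation}\label{eq:pde}
r_t^m(\tau_t\xi)=L(\xi)^{-1}\,R(\nabla)L(\xi).
\end{equation}
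For $L=L_t^\rho$, this is $\E_\rho[R(Y)\mid X_t=x]$.

For (c), the posterior covariance is $\tau_t\nabla m_t^\rho$. With the standard basis $(e_i)$, this gives
\[
\E_\rho[R(Y)\mid X_t=x']=R(m_t^\rho(x'))+\tau_t\sum_iQ(e_i,\partial_im_t^\rho(x')).
\]
Gaussian integration by parts yields $\E[\zeta_i\,m_t^\rho(x')]=h\tau_t\E[\partial_im_t^\rho(x')]$, and $\E[Q(\zeta,m_t^\rho(x))]=0$. The identity follows.

\emph{Absence of bias and activity.} All three residuals vanish for $\rho\in\Pc(\M)$. For $\rho=\nu_\eps$, each equals $R(y)\,w_\eps(t,x)$. Up to a positive constant and, in (c), an average over $x'$, the scalar $w_\eps$ is the posterior probability of $y$, namely
\[
\eps\,e^{\xi\cdot y-\beta_t|y|^2/2}/L_t^{\nu_\eps}(\xi).
\]
Thus $\liminf_{\eps\downarrow0}w_\eps/\eps>0$ everywhere, using Fatou's lemma in case (c). Since $R(y)\neq0$, Fatou's lemma applied to \eqref{eq:Jn} proves activity.

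\emph{Stability.} In (a), the exponent in \eqref{eq:line} is at most $|a|$. For any two denoisers,
\[
|r_t^m(x)-r_t^{m'}(x)|\le\E\big[|H_s(\zeta)|\,|a|\,e^{|a|+2\delta|a|^2}\big]\,e^{2\delta|\xi|^2}\|m-m'\|_{0,\delta}.
\]
The expectation is finite for small $\delta$. In (c), the same bound holds with $C\,\E[(1+|\zeta|)e^{2\delta h^2|\zeta|^2}]$ in its place, because $R$ is Lipschitz on $\B$. The triangle inequality in $L^2$ gives, for small $\delta$ and uniformly in the observations,
\begin{equation}\label{eq:stable}
|J_n(m)^{1/2}-J_n(m')^{1/2}|\le C\|m-m'\|_{0,\delta}.
\end{equation}
In (b), let $k$ be such that $\deg R\le k+1$. The residual is a fixed polynomial in the $\xi$-derivatives of $m$ up to order $k$, and these are uniformly bounded for Bayes denoisers. Hence
\begin{equation}\label{eq:stableb}
|r_t^{m^\rho}(x)-r_t^{m^{\rho'}}(x)|\le Ce^{\delta|\xi|^2}\|m^\rho-m^{\rho'}\|_{k,\delta},
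\end{equation}
and stability follows in the same way.

\emph{Variance.} In (a), each factor of the product lies in $[0,2]$, and $\E[4^K\mid\zeta]=e^{3|a|}$. By \eqref{eq:hyper}, $\E|\widehat r|^2\le\|R\|_b^2(\E e^{6|a|})^{1/2}$. In (c), $|\widehat r|\le C(1+|\zeta|)$. Finally, independence gives $\E[\widehat r\cdot\widehat r\,']=|\E\widehat r|^2$ and $\E[(\widehat r\cdot\widehat r\,')^2]\le(\E|\widehat r|^2)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:residuals}(a), with the training time and state drawn at random, shows that (ii) implies (iii). Clearly (iii) implies (i). It remains to prove the last assertion, which also shows that (i) implies (ii).

Suppose that (ii) fails, and let $J$ be stable and bias-free. By Lemma~\ref{lem:smooth}, there are $b$ and $C$ with
\begin{equation}\label{eq:Jlip}
|J(m^\rho)^{1/2}-J(m^{\rho'})^{1/2}|\le C\|\rho-\rho'\|_{b,*}.
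\end{equation}
Let $(f_j)$ be an orthonormal basis of the closed subspace $\mathcal I\coloneqq\{f\in\mathcal F_b:f|_\M=0\}$. Bessel's inequality gives $\sum_j|f_j(z)|^2\le e^{b|z|^2}$ on $\mathbb C^D$. Thus $R\coloneqq\sum_jf_j^2$ is entire, satisfies \eqref{eq:growth} and vanishes on $\M$. As (ii) fails, $R$ has a zero $y\in\B\setminus\M$. Every $f\in\mathcal I$ then vanishes at $y$.

Let $\nu$ have support $\M$. Suppose that $f\in\mathcal F_b$ satisfies $\int fg\dd\nu=0$ for all bounded measurable $g$. Then $f\in\mathcal I$ by continuity, and so $f(y)=0$. By Hilbert space duality, $\delta_y$ lies in the $\|\cdot\|_{b,*}$-closure of the measures $g\nu$. Given $\varsigma>0$, we can therefore choose a bounded $g$ with
\[
\|\delta_y-g\nu\|_{b,*}\le\varsigma,\qquad\int g\dd\nu=1 .
\]
The normalisation is possible because $1\in\mathcal F_b$, so the masses of the approximating measures converge to one. For small $\eps$, the measure $\nu'_\eps\coloneqq(1-\eps+\eps g)\nu$ belongs to $\Pc(\M)$, and $J(m^{\nu'_\eps})=0$. Since $\nu_\eps-\nu'_\eps=\eps(\delta_y-g\nu)$, inequality \eqref{eq:Jlip} gives $J(m^{\nu_\eps})^{1/2}\le C\varsigma\eps$. As $\varsigma$ was arbitrary, $J(m^{\nu_\eps})=o(\eps^2)$.
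\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classes}]
For small $\delta$, we have $F(m)\le C\|m-m^\nu\|_{0,\delta}^2$. By \eqref{eq:stable} and $J_n(m^\nu)=0$, the same bound holds for $J(m)$. Now use $F(m_\lambda)\le F(m)+\lambda J(m)$ for $m\in\mathcal V$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
One implication is Proposition~\ref{prop:residuals}(b). For the other, put $L(\xi)=\exp(\varphi(\tau_t\xi)/\tau_t)$. By \eqref{eq:pde}, $R(\nabla)L=0$, and in particular $\Delta L=\varrho^2L$. Every positive solution of this equation on $\R^D$ has the form $L(\xi)=\int e^{\xi\cdot y}\dd\kappa(y)$ for a finite positive measure $\kappa$ on $\{|y|=\varrho\}$ \citep{caffarelli1982}. Hence $\int R(y)e^{\xi\cdot y}\dd\kappa(y)=0$ for all $\xi$. Uniqueness of the Laplace transform gives $R=0$ $\kappa$-almost everywhere. Let $\rho$ be the normalisation of $\kappa$. Since $|y|$ is constant on its support, $L_t^\rho$ is proportional to $L$, and $m_t=m_t^\rho$.
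\end{proof}

\subsection{Proofs of Section~\ref{sec:finite}}

The following independence statement is of a classical type; the argument follows differential algebra as in \citet{rosenlicht1972}.

\begin{lemma}\label{lem:indep}
Let $V$ be as in Theorem~\ref{thm:finite}. Let $P_l,\psi_l$ be finitely many polynomials such that no difference $\psi_l-\psi_{l'}$, $l\neq l'$, is constant on $V$. If $\sum_lP_le^{\psi_l}=0$ on $V\cap\B$, then every $P_l$ vanishes on $V$.
\end{lemma}

\begin{proof}
Near a point in the interior of $\B$, the set $V$ is the graph of an analytic semialgebraic map over an open ball $U$ in its tangent space. Polynomials therefore restrict to Nash functions on $U$, that is, to analytic semialgebraic functions. These form an integral domain that is closed under partial derivatives \citep{bcr1998}. Since $V$ is connected and analytic, a polynomial that is constant on this graph is constant on $V$. It thus suffices to show that the $e^{\psi_l}$ are linearly independent over the Nash functions on $U$.

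Suppose otherwise, and take a shortest relation $\sum_{l=1}^LP_le^{\psi_l}=0$ with nonzero Nash coefficients. Then $L\ge2$. After dividing by $e^{\psi_1}$, we may assume $\psi_1=0$. Applying $P_1\partial_i-\partial_iP_1$ gives the shorter relation
\[
\sum_{l\ge2}\big(P_1\partial_iP_l+P_1P_l\,\partial_i\psi_l-P_l\,\partial_iP_1\big)e^{\psi_l}=0,
\]
so all of its coefficients vanish. Consequently, $P_2e^{\psi_2}/P_1$ is constant on any ball on which $P_1P_2$ has no zero, and $e^{\psi_2}$ is semialgebraic there. As $\psi_2$ is not constant, it is strictly monotone on some segment in this ball. The exponential function would then be semialgebraic on an interval, which is false.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
\emph{Necessity.} Suppose that $\M$ is not a set of common zeros of elements of $\mathcal Q_k$. Then there is $y\in\B\setminus\M$ such that
\begin{equation}\label{eq:hull}
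p\in\mathcal Q_k,\quad p|_\M=0\quad\Longrightarrow\quad p(y)=0 .
\end{equation}
Let $J$ be a bias-free sample-wise penalty of order $k$, and let $\nu$ have support $\M$. We show that $J(m^{\nu_\eps})=o(\eps^2)$.

For each $\rho\in\Pc(\M)$, we have $\mathsf r(\omega;m^\rho)=0$ almost surely. The set $\Pc(\M)$ is separable for $\|\cdot\|_{b,*}$, and $\rho\mapsto\mathsf r(\omega;m^\rho)$ is continuous by Lemma~\ref{lem:smooth}. So for almost every $\omega$, the residual vanishes for all $\rho\in\Pc(\M)$ simultaneously. Fix such an $\omega$. Write $x_j(\rho)$ and $o_j(\rho)$ for the points and observations produced by $m^\rho$. Put
\[
\psi_0\coloneqq0,\qquad\psi_j(z)\coloneqq\frac{x_j(\nu)\cdot z}{\tau_{t_j}}-\frac{\beta_{t_j}|z|^2}{2},\qquad 1\le j\le K .
\]
Let $E$ be the finite-dimensional space of functions $\sum_{j=0}^Kp_je^{\psi_j}$ with $\deg p_j\le k+1$.

We claim that every $f\in E$ with $f|_\M=0$ satisfies $f(y)=0$. Call two indices equivalent if $\psi_j-\psi_l$ is constant on $V$. Since $\psi_j-\psi_l\in\mathcal Q_k$, property \eqref{eq:hull} shows that the difference takes the same constant value at $y$. On $V\cup\{y\}$, we can hence write $f=\sum_lP_le^{\psi_l}$, with one index $l$ per equivalence class and $\deg P_l\le k+1$. By Lemma~\ref{lem:indep}, each $P_l$ vanishes on $V$. By \eqref{eq:hull}, it vanishes at $y$. This proves the claim.

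Evaluation at $y$ is therefore a well-defined linear functional on the finite-dimensional subspace $E|_\M$ of $L^2(\nu)$. So there is $g\in E$ with $f(y)=\int fg\dd\nu$ for all $f\in E$. Taking $f=1$ shows that $\nu'_\eps\coloneqq(1-\eps+\eps g)\nu$ belongs to $\Pc(\M)$ for small $\eps$. The laws $\nu_\eps$ and $\nu'_\eps$ give the same integral to every element of $E$.

Let $\Delta_j(\eps,x)$ be the difference between the derivatives up to order $k$ of $m_{t_j}^{\nu_\eps}$ and of $m_{t_j}^{\nu'_\eps}$ at $x$. This function is smooth near $\eps=0$, and $\Delta_j(0,x)=0$. The derivatives at $x_j(\nu)$ are functions of the integrals of $z^\alpha e^{\psi_j}$ with $|\alpha|\le k+1$, so also $\Delta_j(\eps,x_j(\nu))=0$. Hence, locally,
\[
\Delta_j(\eps,x)=O\big(\eps\,|x-x_j(\nu)|\big).
\]
Using the local Lipschitz property, induction over $j$ now gives
\[
(x_j,o_j)(\nu_\eps)-(x_j,o_j)(\nu)=O(\eps),\qquad
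(x_j,o_j)(\nu_\eps)-(x_j,o_j)(\nu'_\eps)=O(\eps^2).
\]
Since $\mathsf r(\omega;m^{\nu'_\eps})=0$, we obtain $\mathsf r(\omega;m^{\nu_\eps})=O(\eps^2)$ for almost every $\omega$. Moreover, $|\mathsf r(\omega;m^{\nu_\eps})|\le C\Lambda(\omega)\eps$ by Lemma~\ref{lem:smooth}. Dominated convergence yields $J(m^{\nu_\eps})=o(\eps^2)$, so $J$ is not active.

\emph{Sufficiency.} Let $\omega$ consist of the training time $t$ and state $x$. For $k\ge1$, residual (b) has order $k$ and satisfies \eqref{eq:stableb}. For $k=0$, we stack one residual for each of finitely many defining equations $p\in\mathcal Q_0$. If $p$ is affine, we take $p(m_t(x))$, which is residual (b). Otherwise, we may assume $p(z)=|z-c|^2-\varrho^2$, and we take
\begin{equation}\label{eq:sphere}
m_{t/2}(\tau_{t/2}\xi')-m_t(x),\qquad \xi'\coloneqq\xi-(\beta_t-\beta_{t/2})\,c .
\end{equation}
The Lipschitz bound of Definition~\ref{def:samplewise} holds with $\Lambda=e^{\delta|\xi|^2}+e^{\delta|\xi'|^2}$ and small $\delta$. The two posterior weights in \eqref{eq:sphere} differ by a constant times the factor $\exp((\beta_t-\beta_{t/2})p(z)/2)$, which equals one on $\M$. So the residual vanishes for all $\rho\in\Pc(\M)$. Along $\nu_\eps$, its derivative at $\eps=0$ is
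\[
\big(y-m_t^\nu(x)\big)\,\frac{e^{\xi\cdot y-\beta_t|y|^2/2}}{L_t^\nu(\xi)}\,\Big(e^{(\beta_t-\beta_{t/2})p(y)/2}-1\Big).
\]
The analytic map $m_t^\nu$ is not identically $y$, as otherwise the posterior covariance would vanish and $\nu=\delta_y$. If $p(y)\neq0$, the derivative is thus nonzero for almost every $x$. Every $y\in\B\setminus\M$ violates one of the equations, and Fatou's lemma gives activity.

\emph{The case $k=0$.} A nonempty intersection $V'$ of hyperplanes and spheres is an affine subspace or a round sphere in one. If $\M=V'\cap\B$, then $V\subseteq V'$ by analyticity, and both sets have the same dimension. Hence $V$ is a connected component of $V'$. So $V=V'$, or $V$ is a single point. Conversely, affine subspaces and round spheres are defined by elements of $\mathcal Q_0$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:stat}}

\begin{proof}[Proof of Proposition~\ref{prop:certificate}]
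Fix $i$ and a time $t$ with $\|R\|_{\beta_t/3}<\infty$, and write $\beta=\beta_t$. Let $r$ and $L$ be the residual of $m^\rho$ and the function $L_t^\rho$, evaluated at the training state $tY_i+\sigma_tZ$. With $c=s$ in case (a) and $c=0$ in case (b),
\[
L\,r=\int R(y)\,e^{c|y|^2/2+\beta Y_i\cdot y}\,e^{\sqrt\beta Z\cdot y-\beta|y|^2/2}\dd\rho(y).
\]
Pairing with $H_\beta(Z)$ and using \eqref{eq:hermite} gives
\[
\E_Z[L\,r\cdot H_\beta(Z)]=\int|R(y)|^2e^{c|y|^2/2+\beta Y_i\cdot y}\dd\rho(y)\ge e^{-\beta}\int|R|^2\dd\rho .
\]
By Minkowski's inequality,
\[
\|L\|_{L^4}\le e^\beta\sup_{y\in\B}\big\|e^{\sqrt\beta Z\cdot y-\beta|y|^2/2}\big\|_{L^4}=e^{5\beta/2}.
\]
H\"older's inequality and \eqref{eq:hyper} then yield
\[
\int|R|^2\dd\rho\le e^{7\beta/2}\,\|R\|_{\beta/3}\,(\E_Z|r|^2)^{1/2}.
\]
Solve for $\E_Z|r|^2$, integrate over $t$ and average over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
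Write $\widehat m_{n,\lambda}=m^{\widehat\rho}$. Since $J_n(m^\nu)=0$,
\begin{equation}\label{eq:basic}
F_n(m^{\widehat\rho})+\lambda J_n(m^{\widehat\rho})\le F_n(m^\nu)\le4\sigma^{-2}.
\end{equation}
By Proposition~\ref{prop:certificate}, $\int|R|^2\dd\widehat\rho\le\epsilon_\lambda$.

We next rewrite $F_n$ as a likelihood, using a form of the identity of \citet{verdu2010}. Index $L^\rho$ by $\beta\in[0,\sigma^{-2}]$ in place of $t$. It solves $\partial_\beta L+\frac12\Delta L=0$ and equals one at $\beta=0$, $\xi=0$. Let $\xi_\beta=\beta y+B_\beta$ for a Brownian motion $B$, and let $m=\nabla\log L_\beta(\xi_\beta)$. It\^o's formula gives $\mathrm d\log L_\beta(\xi_\beta)=m\cdot\mathrm d\xi_\beta-\frac12|m|^2\mathrm d\beta$. Therefore
\[
\E\log L_{\sigma^{-2}}(\xi_{\sigma^{-2}})=\frac12\int_0^{\sigma^{-2}}\big(|y|^2-\E|m-y|^2\big)\dd\beta .
\]
The density $p_\rho(x)$ is the $\mathcal N(0,\sigma^2I_D)$ density times $L_{\sigma^{-2}}(x/\sigma^2)$. Also, $\mathrm d\beta_t=2t\sigma_t^{-3}\dd t$, so $\sigma_t^{-2}\dd\eta(t)$ is proportional to $\mathrm d\beta_t$. Up to terms not depending on $\rho$, the loss $F_n(m^\rho)$ is thus a positive multiple of $-\sum_i\E_Z\log p_\rho(Y_i+\sigma Z)$. By \eqref{eq:basic},
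\begin{equation}\label{eq:lik}
\sum_{i=1}^n\E_Z\log\frac{p_{\widehat\rho}}{p_\nu}(Y_i+\sigma Z)\ge0 .
\end{equation}

We continue with a standard likelihood argument \citep{zhang2006}. Let $\rho_1,\dots,\rho_N$ be the centres of a minimal cover, where $N=N_n(\epsilon_\lambda)$. Put $d_H^2(\rho,\rho')\coloneqq\int(\sqrt{p_\rho}-\sqrt{p_{\rho'}})^2$ and
\[
T_j\coloneqq\frac12\sum_{i=1}^n\E_Z\log\frac{p_{\rho_j}}{p_\nu}(Y_i+\sigma Z)+\frac n2\,d_H^2(\rho_j,\nu).
\]
Jensen's inequality in $Z$ and independence give
\[
\E e^{T_j}\le\big(1-\tfrac12d_H^2(\rho_j,\nu)\big)^ne^{nd_H^2(\rho_j,\nu)/2}\le1 .
\]
Hence $\E\max_jT_j\le\log N$. Choose $\widehat\jmath$ with $\mathsf d(\widehat\rho,\rho_{\widehat\jmath})\le1/n$. By \eqref{eq:lik}, $T_{\widehat\jmath}\ge\frac n2d_H^2(\rho_{\widehat\jmath},\nu)-\frac12$. Moreover,
\[
d_H^2(\widehat\rho,\rho_{\widehat\jmath})\le\mathrm{KL}(p_{\widehat\rho}\,\|\,p_{\rho_{\widehat\jmath}})\le\mathsf d(\widehat\rho,\rho_{\widehat\jmath})\le1/n .
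\]
The triangle inequality gives $\E\,d_H^2(\widehat\rho,\nu)\le4(1+\log N)/n$.

Finally, condition on the observations. Couple $X=Y+\sigma Z$ with $Y\sim\widehat\rho$ and $X'=Y'+\sigma Z'$ with $Y'\sim\nu$ such that $\mathbb P(X\neq X')$ equals the total variation distance, which is at most $d_H(\widehat\rho,\nu)$. Then
\[
|X-Y'|^2\le\sigma^2|Z'|^2+\mathbf 1_{\{X\neq X'\}}(8+2\sigma^2|Z|^2).
\]
Thus $W_2^2(P^{\widehat m_{n,\lambda}},\nu)\le3\sigma^2D+8\,d_H(\widehat\rho,\nu)$. Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
(i) The parameter set is compact and the objective is continuous, so a measurable minimiser exists. We first bound $\gamma$. Let $g_S^*$ be the coefficients of $G^*$. Parseval's identity gives $\sum_S|g_S^*|^2\le3/4$, and so $\|R\|_1^2\le d+(4d)^q$. We have
\[
\dd\eta=\frac{\sigma_t^2}{2c_\eta}\dd\beta_t,\qquad
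c_\eta=\int_0^1\frac t{\sigma_t}\dd t\le\frac1\sigma,\qquad
\frac1{\sigma_t}=1+(1-\sigma)\sqrt{\beta_t}.
\]
Since $\sigma^{-2}\ge4$, it follows that $\eta\{t:3\le\beta_t\le4\}\ge\sigma/18$. Consequently,
\begin{equation}\label{eq:gamma}
\gamma\ge\frac{e^{-28}\sigma}{18\,(d+(4d)^q)} .
\end{equation}

Suppose that $\int|R|^2\dd\rho_{\theta,G}=\|G-G^*\|_{L^2(\pi_\theta)}^2\le\epsilon$. Under $\pi_\theta$, the standardised coordinates are independent and bounded by $e$. Their products over the sets $|S|\le q$ form an orthonormal basis of the span of the $\chi_S$, $|S|\le q$. By Cauchy--Schwarz, $\max_{\mathcal C}|G-G^*|\le e^q\sqrt{M_q\epsilon}$. Comparing two Gaussian mixtures term by term gives
\[
\Big|\log\frac{p_{\rho_{\theta,G}}}{p_{\rho_{\theta',G^*}}}(x)\Big|\le2\|\theta-\theta'\|_1+\sigma^{-2}(|x|+1)\max_{\mathcal C}|G-G^*| .
\]
For $x=y+\sigma Z$ with $y\in\B$, we have $\E|x|\le2$. Hence
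\[
\mathsf d(\rho_{\theta,G},\rho_{\theta',G^*})\le2\|\theta-\theta'\|_1+12\,nd\,e^q\sqrt{M_q\epsilon}.
\]
Choosing $\theta'$ from a grid with $4nd$ points per coordinate makes the first term at most $1/(2n)$. By \eqref{eq:gamma} and $M_q\le(2d)^q$, the second term is at most $1/(2n)$ when $\epsilon=\epsilon_\lambda$ and $\lambda\ge(2nd)^{Cq}$ for a large universal $C$. Thus $\log N_n(\epsilon_\lambda)\le d\log(4nd)$. Theorem~\ref{thm:oracle} gives
\[
\Risk_n(\lambda)\le\frac3{2n}+16\sqrt{\frac{1+d\log(4nd)}n}\le25\sqrt{\frac{d\log(4nd)}n}.
\]

(ii) Draw the coefficients $g_S^*$ independently from $\mathcal N(0,I_d/(16dM_q))$. Then $G^*(a)\sim\mathcal N(0,I_d/(16d))$ for each $a\in\mathcal C$. The Chernoff bound for the chi-squared distribution and a union bound give
\[
\mathbb P(G^*\notin\mathcal G_q)\le2^d(12e^{-11})^{d/2}\le0.03 .
\]
Extend $\widehat P$ arbitrarily to samples outside $\B$. The observations are $(A_i,G^*(A_i))$, with $A_i$ uniform on $\mathcal C$ and independent of $G^*$.

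Let $\chi(a)=(\chi_S(a))_{|S|\le q}\in\{\pm1\}^{M_q}$, and let $\Pi$ be the projection onto the orthogonal complement of $\chi(A_1),\dots,\chi(A_n)$. Given the observations, $G^*(a)$ is Gaussian with covariance $v(a)I_d/(16d)$, where
\[
v(a)\coloneqq|\Pi\chi(a)|^2/M_q\in[0,1].
\]
The $\chi_S$ are orthonormal under the uniform law, so the average of $v$ over $\mathcal C$ is $\operatorname{Tr}(\Pi)/M_q\ge1/2$. Hence $v\ge1/4$ on at least a third of $\mathcal C$. The set
\[
\Gamma\coloneqq\{(a,G^*(a)):a\in\mathcal C,\ v(a)\ge1/4\}
\]
therefore has mass at least $1/3$ under $\rho_{0,G^*}$.

Let $\Gamma_c$ be the $c$-neighbourhood of $\Gamma$, where $c=1/200$. A ball of radius $c$ in $\R^d$ has volume at most $(2\pi e/d)^{d/2}c^d$. If $v(a)\ge1/4$, the conditional density of $G^*(a)$ is at most $(2\pi/(64d))^{-d/2}$. So any fixed point belongs to $\Gamma_c$ with conditional probability at most
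\[
2^d(8\sqrt e\,c)^d\le0.132 .
\]
Given the observations, $\widehat P$ is independent of $G^*$. Fubini's theorem gives $\E\widehat P(\Gamma_c)\le0.132$.

Every coupling of $\widehat P$ and $\rho_{0,G^*}$ moves a mass of at least $1/3-\widehat P(\Gamma_c)$ over a distance of at least $c$. Thus
\[
\E\big[\mathbf 1_{\{G^*\in\mathcal G_q\}}W_2^2(\widehat P,\rho_{0,G^*})\big]\ge c^2\Big(\frac{0.97}3-0.132\Big)\eqqcolon c_0>0 .
\]
The supremum over $G^*\in\mathcal G_q$ is at least this average.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Baird(1995)]{baird1995}
L.~Baird. Residual algorithms: reinforcement learning with function approximation. \emph{ICML}, 1995.

\bibitem[Baldan et~al.(2026)]{baldan2026}
G.~Baldan, Q.~Liu, A.~Guardone and N.~Thuerey. Physics vs distributions: Pareto optimal flow matching with physics constraints. arXiv:2506.08604, 2026.

\bibitem[Bargmann(1961)]{bargmann1961}
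V.~Bargmann. On a Hilbert space of analytic functions and an associated integral transform. \emph{Comm. Pure Appl. Math.} 14, 1961.

\bibitem[Bastek et~al.(2025)]{bastek2025}
J.-H.~Bastek, W.~Sun and D.~M.~Kochmann. Physics-informed diffusion models. \emph{ICLR}, 2025.

\bibitem[Beskos et~al.(2006)]{beskos2006}
A.~Beskos, O.~Papaspiliopoulos, G.~O.~Roberts and P.~Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B} 68, 2006.

\bibitem[Bickel et~al.(1993)]{bickel1993}
P.~J.~Bickel, C.~A.~J.~Klaassen, Y.~Ritov and J.~A.~Wellner. \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press, 1993.

\bibitem[Bien et~al.(2026)]{bien2026}
T.~Bien, S.~Darouich, L.~Pastor-P\'erez, V.~Tong, L.~Mualem and M.~Niepert. Characterizing and mitigating distributional bias in physics-informed generative models. arXiv:2610.16582, 2026.

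\bibitem[Bochnak et~al.(1998)]{bcr1998}
J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem[Caffarelli and Littman(1982)]{caffarelli1982}
L.~A.~Caffarelli and W.~Littman. Representation formulas for solutions to $\Delta u-u=0$ in $\R^n$. In \emph{Studies in Partial Differential Equations}, MAA Stud. Math. 23, 1982.

\bibitem[Chakraborty et~al.(2026)]{chakraborty2026}
S.~Chakraborty, Q.~Berthet and P.~L.~Bartlett. Generalization bounds for flow-matching generative models for intrinsically low-dimensional data. arXiv:2610.02663, 2026.

\bibitem[Chung et~al.(2023)]{chung2023}
H.~Chung, J.~Kim, M.~T.~McCann, M.~L.~Klasky and J.~C.~Ye. Diffusion posterior sampling for general noisy inverse problems. \emph{ICLR}, 2023.

\bibitem[Divol(2022)]{divol2022}
V.~Divol. Measure estimation on manifolds: an optimal transport approach. \emph{Probab. Theory Related Fields} 183, 2022.

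\bibitem[Doum\`eche et~al.(2024)]{doumeche2024}
N.~Doum\`eche, F.~Bach, G.~Biau and C.~Boyer. Physics-informed machine learning as a kernel method. \emph{COLT}, 2024.

\bibitem[Efron(2011)]{efron2011}
B.~Efron. Tweedie's formula and selection bias. \emph{J. Amer. Statist. Assoc.} 106, 2011.

\bibitem[Kunkel et~al.(2026)]{kgl2026}
L.~Kunkel, A.~Gonz\'alez-Sanz and S.~Langer. When do explicit penalties improve flow matching? arXiv:2610.15689, 2026.

\bibitem[Kunkel and Trabs(2025)]{kunkel2025}
L.~Kunkel and M.~Trabs. On the minimax optimality of flow matching through the connection to kernel density estimation. arXiv:2504.13336, 2025.

\bibitem[Lai et~al.(2023)]{lai2023}
C.-H.~Lai, Y.~Takida, N.~Murata, T.~Uesaka, Y.~Mitsufuji and S.~Ermon. FP-Diffusion: improving score-based diffusion models by enforcing the underlying score Fokker--Planck equation. \emph{ICML}, 2023.

\bibitem[Lipman et~al.(2023)]{lipman2023}
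Y.~Lipman, R.~T.~Q.~Chen, H.~Ben-Hamu, M.~Nickel and M.~Le. Flow matching for generative modeling. \emph{ICLR}, 2023.

\bibitem[Manor and Michaeli(2024)]{manor2024}
H.~Manor and T.~Michaeli. On the posterior distribution in denoising: application to uncertainty quantification. \emph{ICLR}, 2024.

\bibitem[Nelson(1973)]{nelson1973}
E.~Nelson. The free Markoff field. \emph{J. Funct. Anal.} 12, 1973.

\bibitem[Ramani et~al.(2008)]{ramani2008}
S.~Ramani, T.~Blu and M.~Unser. Monte-Carlo SURE: a black-box optimization of regularization parameters for general denoising algorithms. \emph{IEEE Trans. Image Process.} 17, 2008.

\bibitem[Rosenlicht(1972)]{rosenlicht1972}
M.~Rosenlicht. Integration in finite terms. \emph{Amer. Math. Monthly} 79, 1972.

\bibitem[Song et~al.(2021)]{song2021}
Y.~Song, C.~Durkan, I.~Murray and S.~Ermon. Maximum likelihood training of score-based diffusion models. \emph{NeurIPS}, 2021.

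\bibitem[Verd\'u(2010)]{verdu2010}
S.~Verd\'u. Mismatched estimation and relative entropy. \emph{IEEE Trans. Inform. Theory} 56, 2010.

\bibitem[Yesiltepe et~al.(2026)]{yesiltepe2026}
H.~Yesiltepe, J.~Berner, A.~Vahdat and P.~Yanardag. Posterior matching distillation. arXiv:2611.26629, 2026.

\bibitem[Zeng et~al.(2026)]{zeng2026}
T.~Zeng, T.~Wang, J.~Zhang et~al. PILD: physics-informed learning via diffusion. arXiv:2601.21284, 2026.

\bibitem[Zhang(2006)]{zhang2006}
T.~Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34, 2006.

\bibitem[Zhang et~al.(2026)]{zhang2026}
Y.~Zhang, P.~Wang and D.~Zou. Physics-informed distillation of diffusion models for PDE-constrained generation. \emph{ICML}, 2026. arXiv:2505.22391.

\end{thebibliography}

\end{document}
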